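# On Stochastic Approximation with Matrix Gains

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the Robbins–Monro process in $\mathbb R^d$ with nonrandom, positive semidefinite gain matrices $A_n$. The regression function is the Lipschitz gradient of a convex function that grows quadratically at infinity. The error variance grows at most quadratically. The natural gain condition is that $A_n\to0$ and that $\sum A_n$ diverges in every direction.

We determine the cones of gains, among those containing a positive definite matrix, on which this condition guarantees convergence in the quadratic mean. They are exactly the cones whose members are nonnegative combinations of finitely many fixed matrices $vv^T$. In particular, the coordinates may have entirely unrelated step sizes. On every other such cone, Gaussian errors can make the process unbounded for a strongly convex function on which the error-free recursion converges. We also find the exact condition for gains specified only by eigenvalue bounds ($d\ge2$). For diagonal gains we give a pathwise criterion, valid for a unique root and also for bounded paths on a class of nonconvex functions.

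## 1. Introduction and Summary

The method of Robbins and Monro [1] locates a root of a function that can be observed only with error. For each $x\in\mathbb R^d$ let $Y(x)$ be a random vector with mean $M(x)$. To solve $M(x)=0$ one puts

$$X_{n+1}=X_n-A_nY_n,\qquad Y_n=M(X_n)+\xi_n, \tag{1}$$

where, given the past, $Y_n$ is distributed as $Y(X_n)$.

For $d=1$ the gains are positive numbers $a_n$, and the classical requirement is

$$\sum a_n=\infty,\qquad \sum a_n^2<\infty . \tag{2}$$

Wolff [2] asked what is really needed. Under two-sided linear bounds on $M$ and a bounded, nondegenerate variance, he identified

$$a_n\to0,\qquad \sum a_n=\infty \tag{3}$$

as the exact condition for convergence in the quadratic mean. His corresponding assertion for probability one is incorrect; see section 4.

In several dimensions one may give each coordinate its own step size, update only some coordinates at a time, or precondition the observation. We therefore let the $A_n$ be symmetric positive semidefinite matrices, nonrandom except in Theorem 4. The counterpart of (3) is

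$$A_n\to0,\qquad \sum_n\langle p,A_np\rangle=\infty\quad\text{for every }p\ne0 . \tag{4}$$

We determine when (4) is the right condition. Write $|\cdot|$ for the Euclidean and operator norms, and $\|\cdot\|$ for the $L^2$ norm of a random variable. Unless stated otherwise we assume that $M=\nabla f$, where

$$f\text{ is convex},\quad \min f=0,\quad |M(x)-M(y)|\le L|x-y|,\quad |x|^2\le K(1+f(x)), \tag{5}$$

and that

$$E|Y(x)-M(x)|^2\le\sigma^2(1+|x|^2). \tag{6}$$

Let $\Theta$ be the set of roots. We call the procedure *consistent* if $E\operatorname{dist}(X_n,\Theta)^2\to0$ for every starting index and every nonrandom starting point.

Call a family of matrices *finitely spanned* if there are unit vectors $v_1,\dots,v_r$ such that each member has the form

$$A=\sum_{i=1}^r w_i\,v_iv_i^T,\qquad w_i\ge0 . \tag{7}$$

Among positive semidefinite matrices, the diagonal ones and the diagonally dominant ones form such families. So does any family with bounded condition number.

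Our main result is a dichotomy. For finitely spanned gains, (4) implies consistency. It is also necessary when the root is unique and the errors are nondegenerate (Theorem 1). For example, two coordinates may use the steps $1/\log n$ and $1/(n\log n)$ and exchange these roles at arbitrary times. On the other hand, (4) is insufficient on every cone that contains a positive definite matrix and is not finitely spanned (Theorem 2).

Theorem 3 gives the exact replacement for (4) when only bounds $\lambda_nI\preceq A_n\preceq\Lambda_nI$ are known. Theorem 4 reduces pathwise convergence with diagonal gains to $d$ scalar conditions.

Earlier treatments of unequal step sizes impose further structure. Tsitsiklis [3] allows unrelated steps satisfying (2), for maximum-norm contractions or order-preserving maps. Borkar requires that the coordinates be updated comparably often [4], or that their time scales be separated in a fixed order [5]. For general matrices the usual descent estimate leads to conditions such as $\sum\lambda_n=\infty$, $\sum\Lambda_n^2<\infty$; see [6]. The sufficiency half of Theorem 3 is a version of that estimate, and the new point there is necessity. The recent relaxations of square summability in [7, 8] concern scalar gains, as does the exact noise condition of [9], which Theorem 4 extends.

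For unrestricted matrices, divergence of $\sum A_n$ is known to be insufficient even in linear problems without errors; compare [10]. The failure in Theorem 2 is caused by the errors, and it occurs on every cone of the stated kind.

Lemma A below has deterministic predecessors in the boundedness theorems for the perceptron [11] and for products of finitely many affine projections [12], and in the theory of free-steering relaxation [13]. Filtering each error on its own time scale is borrowed from [3]. The last step of Lemma B is an observation of Motzkin and Wasow [14].

## 2. Lemmas

We need three lemmas, which we state first. The first concerns descent along finitely many directions in an arbitrary order. It measures errors in $L^2$ at each time separately. This matters because under (4) the errors need not become small along a path.

**Lemma A.** *Assume (5), and let the unit vectors $v_1,\dots,v_r$ span $\mathbb R^d$. For each $\delta\in(0,1]$ there is $\varepsilon>0$, depending only on $\delta,L,K$ and the $v_i$, with the following property. Let $B\ge1$, and let square integrable random vectors satisfy*

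$$u_{n+1}=u_n-\sum_i w_{n,i}\bigl(\langle v_i,M(u_n)\rangle+e_{n,i}\bigr)v_i,\qquad m\le n<m'\le\infty . \tag{8}$$

*Suppose that the $w_{n,i}\in[0,\varepsilon]$ are nonrandom, $\|e_{n,i}\|\le\varepsilon\sqrt B$, and $Ef(u_m)\le B$. Then $Ef(u_n)\le2B$ for all finite $n\in[m,m']$. If $m'=\infty$ and the $v_i$ with $\sum_nw_{n,i}=\infty$ span $\mathbb R^d$, then $\limsup Ef(u_n)\le\delta B$.*

By a *cone* we mean a set $\mathcal G$ of positive semidefinite matrices closed under multiplication by positive numbers. Convexity is not required. Let $P_N$ denote orthogonal projection onto a subspace $N$. We call $N$ a *limit kernel* of $\mathcal G$ if $e^{-G_j}\to P_N$ for some $G_j\in\mathcal G$.

**Lemma B.** *Suppose that for each limit kernel $N$ of a cone $\mathcal G$ there is $C_N\ge1$ with*

$$|AP_N|\le C_N|P_NAP_N|\qquad\text{for all }A\in\mathcal G. \tag{9}$$

*Then $\mathcal G$ is finitely spanned.*

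The third lemma does not assume (5). A *slice* is an affine subspace obtained by fixing some, possibly none, of the coordinates. Call $f$ *slice-regular* if $\nabla f$ is locally Lipschitz and every restriction $g$ of $f$ to a slice has this property: each critical point $p$ of $g$ is isolated, and

$$g(x)-g(p)=o(|\nabla g(x)|)\qquad(x\to p). \tag{10}$$

For real analytic $g$, (10) follows from the Łojasiewicz inequality [15], which says that $|g(x)-g(p)|^\vartheta\le C|\nabla g(x)|$ near $p$ for some $\vartheta<1$. For example, $\sum x_i^{2k}$ plus any polynomial of lower degree is slice-regular, since it has finitely many critical points on each slice.

**Lemma C.** *Let $f$ be slice-regular. Let a bounded sequence in $\mathbb R^d$ satisfy*

$$u_{n+1,i}=u_{n,i}-a_{n,i}\bigl(\partial_if(u_n)+e_{n,i}\bigr),\qquad 0\le a_{n,i}\to0,\quad e_{n,i}\to0 .$$

*Then $u_n$ converges.*

**Proof of Lemma A.** We use the standard inequalities [16, Theorem 2.1.5]

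$$\frac1{2L}|M(y)-M(x)|^2\le f(y)-f(x)-\langle M(x),y-x\rangle\le\frac L2|y-x|^2 . \tag{11}$$

They imply $|M|^2\le2Lf$ and $f(y)\le2f(x)+L|y-x|^2$.

Let $V$ range over the finitely many subspaces spanned by subsets of the $v_i$, including $\{0\}$. Put $f_V(x)=\min_{x+V}f$, and let $x^V$ be a minimizer. The function $f_V$ is convex and constant along $V$, and

$$f_V(x+h)\le f(x^V+h)\le f_V(x)+\langle M(x^V),h\rangle+\tfrac L2|h|^2 . \tag{12}$$

Hence $f_V$ is differentiable, with $\nabla f_V(x)=M(x^V)\perp V$. By (11),

$$|M(x)-\nabla f_V(x)|^2\le2L\bigl(f(x)-f_V(x)\bigr). \tag{13}$$

Let $\rho>0$ be the least distance from a $v_i$ to a subspace $V$ not containing it. Suppose $v_i\notin V$, and put $V'=V+\mathbb Rv_i$. Then $x^V-x^{V'}\in tv_i+V$, where $|t|\le2\rho^{-1}\sqrt{K(1+f(x))}$ by (5). Convexity gives

$$f_V(x)-f_{V'}(x)\le|t|\,|\langle v_i,\nabla f_V(x)\rangle| .$$

Put $D=2\sqrt{3K}/\rho$. Whenever $Ef(u)\le2B$, the Cauchy–Schwarz inequality yields

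$$Ef_V(u)-Ef_{V'}(u)\le D\sqrt B\,\|\langle v_i,\nabla f_V(u)\rangle\|. \tag{14}$$

Set $c_d=\delta$ and $c_0=0$. Choose positive numbers $c_{d-1},\dots,c_1,\eta$, in this order, so small that

$$c_k+\eta\le\min\Bigl\{\frac{c_{k+1}}2,\ \frac{c_{k+1}^2}{512LD^2}\Bigr\},\qquad0\le k<d .$$

Our Lyapunov function is

$$W(u)=\max_VW_V(u),\qquad W_V(u)=B^{-1}Ef_V(u)+c_{\dim V}.$$

It satisfies $Ef(u)/B\le W(u)\le Ef(u)/B+\delta$. Say that $V$ is *leading* at time $n$ if $W_V(u_n)\ge W(u_n)-\eta$.

Suppose that $Ef(u_n)\le2B$ and that $V$ is leading, with $\dim V=k$. For $v_i\notin V$ put

$$g_i=\langle v_i,\nabla f_V(u_n)\rangle,\qquad h_i=\langle v_i,M(u_n)\rangle+e_{n,i}.$$

Comparison of $W_V$ with $W_{V'}$ shows that the left side of (14) is at least $c_{k+1}B/2$. Thus

$$\|g_i\|\ge\frac{c_{k+1}\sqrt B}{2D}\ge\gamma\sqrt B,\qquad\gamma=\frac{c_1}{2D}.$$

Comparison of $W_V$ with $W_{\{0\}}$, together with (13), gives

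$$\|M(u_n)-\nabla f_V(u_n)\|\le\sqrt{2L(c_k+\eta)B}\le\|g_i\|/8 .$$

For $\varepsilon\le\gamma/8$ it follows that $\|h_i-g_i\|\le\|g_i\|/4$.

The terms of (8) with $v_i\in V$ do not change $f_V$. Applying (12) to the remaining terms, we obtain

$$Ef_V(u_{n+1})\le Ef_V(u_n)-\Bigl(\frac34-\frac{25}{32}Lr\varepsilon\Bigr)\sum_{v_i\notin V}w_{n,i}\|g_i\|^2 .$$

If also $Lr\varepsilon\le1/4$, then

$$W_V(u_{n+1})\le W_V(u_n)-\frac{\gamma^2}2\sum_{v_i\notin V}w_{n,i}\qquad\text{for leading }V. \tag{15}$$

For every $V$ we have $\|\nabla f_V(u_n)\|\le2\sqrt{LB}$. Moreover $\|u_{n+1}-u_n\|\le r\varepsilon(2\sqrt L+\varepsilon)\sqrt B$. By (12), no $W_V$ increases by more than $\eta/2$ if $\varepsilon$ is small enough, independently of $B$. Therefore

$$W_V(u_{n+1})<W(u_n)-\eta/2\qquad\text{for all other }V. \tag{16}$$

By induction, $W(u_n)$ is nonincreasing and $Ef(u_n)\le(1+\delta)B\le2B$.

Now let $m'=\infty$ and $W_\infty=\lim W(u_n)$. Choose $n_0$ with $W(u_{n_0})<W_\infty+\eta/2$. By (15) and (16), if $W_V(u_n)<W_\infty$ at some $n\ge n_0$, this remains true ever after. There are finitely many subspaces, so one of them satisfies $W_V(u_n)\ge W_\infty$ for all $n\ge n_0$.

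This $V$ is always leading, and (15) gives $\sum_nw_{n,i}<\infty$ for every $v_i\notin V$. The spanning hypothesis forces $V=\mathbb R^d$. For this subspace $W_V=\delta$, so $W_\infty\le\delta$. ∎

**Proof of Lemma B.** For any symmetric matrix $Q$,

$$P_NAP_N=P_N(P_N-Q)AP_N+P_NQAP_N .$$

Together with (9), this shows that

$$|AP_N|\le2C_N|AQ|\qquad\text{if }A\in\mathcal G\text{ and }|P_N-Q|\le1/(2C_N). \tag{17}$$

We first show that there are only finitely many limit kernels. Let $N$ and $N'$ be limit kernels with $|P_N-P_{N'}|<1/(2C_N)$; they have the same dimension. Take $G_j\in\mathcal G$ with $e^{-G_j}\to P_{N'}$. The eigenvalues of $G_j$ tend to $0$ or $\infty$, so $G_je^{-G_j}\to0$. Using $Q=e^{-G_j}$ in (17) gives $G_jP_N\to0$. Since $|(I-e^{-G_j})x|\le|G_jx|$, we get $N\subseteq N'$, and hence $N=N'$. The set of limit kernels is thus discrete. It is also compact, so it is finite.

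For $\kappa\ge1$ let $\mathcal C_\kappa$ consist of all sums $\sum_NH_N$ over the limit kernels, where

$$t_NP_{N^\perp}\preceq H_N\preceq\kappa t_NP_{N^\perp}\quad\text{for some }t_N\ge0 .$$

We claim that $\mathcal G\subseteq\mathcal C_\kappa$ for some $\kappa$. Otherwise choose $A=A^{(k)}\in\mathcal G\setminus\mathcal C_k$. Pass to a subsequence along which the rank is constant, orthonormal eigenvectors converge, and all ratios of positive eigenvalues converge in $[0,\infty]$.

Group the positive eigenvalues into classes of comparable size, with largest members $t_1,\dots,t_q$ and $t_{j+1}/t_j\to0$. Put $t_{q+1}=0$. Let $E_j$ be the limit of the spectral subspace of class $j$. Let $\Pi_j$ project onto $R_j=E_1\oplus\dots\oplus E_j$, with $\Pi_0=0$.

Each $R_j^\perp$ with $j\ge1$ is a limit kernel: multiply $A$ by numbers $\tau$ with $\tau t_j\to\infty$ and $\tau t_{j+1}\to0$. Apply (17) with $Q$ the spectral projection for the eigenvalues at most $t_{j+1}$. For large $k$ this gives

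$$|A(I-\Pi_j)|\le Ct_{j+1},\qquad0\le j\le q,$$

the case $j=0$ being trivial. In particular $A=\sum_{j=1}^q\Delta_j$, where $\Delta_j=\Pi_jA\Pi_j-\Pi_{j-1}A\Pi_{j-1}$ has norm $O(t_j)$. There is $c>0$ such that, for $x'\in R_{j-1}$ and $x''\in E_j$,

$$\langle x'+x'',\Delta_j(x'+x'')\rangle\ge t_j\bigl(c|x''|^2-2C|x'||x''|\bigr).$$

For a large constant $C'$ and all large $k$, the matrix

$$H_j=\Delta_j+C't_j\Pi_{j-1}-C't_{j+1}\Pi_j$$

therefore lies between two fixed positive multiples of $t_j\Pi_j$. The added terms telescope, so $A=\sum H_j$. Hence $A^{(k)}\in\mathcal C_\kappa$ for a fixed $\kappa$, a contradiction.

Finally, $\{H:P_{N^\perp}\preceq H\preceq\kappa P_{N^\perp}\}$ is a compact subset of the positive definite operators on $N^\perp$. It is covered by finitely many simplices with positive definite vertices. The eigenvectors of these vertices, collected over all $N$, give (7). ∎

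**Proof of Lemma C.** Note that $u_{n+1}-u_n\to0$. A *passage* from $q$ to $p$ is a Hausdorff limit $\Gamma$ of sets $\{u_n:m_k\le n\le n_k\}$, where $m_k\to\infty$, $u_{m_k}\to q$ and $u_{n_k}\to p$. Every sequence of index intervals tending to infinity has a subsequence that defines a passage. We claim that

$$f(p)<\max_\Gamma f\qquad\text{whenever }q\ne p. \tag{18}$$

We use induction on the size of $I(p)=\{i:\partial_if(p)=0\}$. Write $I=I(p)$, and suppose that $p$ maximizes $f$ on $\Gamma$. Let $\tilde x$ be the point obtained from $x$ by replacing $x_j$ with $p_j$ for $j\notin I$. Let $\nabla_I$ be the gradient in the coordinates of $I$.

Choose a closed ball $U$ about $p$, of radius $\rho<|q-p|$, and constants $c,L>0$, such that on $U$:

- $\nabla f$ is $L$-Lipschitz;
- for $j\notin I$, $\partial_jf$ has constant sign and modulus at least $c$;
- $|f(\tilde x)-f(p)|\le\frac c{2L}|\nabla_If(\tilde x)|$, and $\nabla_If(\tilde x)\ne0$ unless $\tilde x=p$.

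Cut each index interval at its last entrance into $U$. We may then assume that all its iterates lie in $U$ and that $q\in\partial U$.

For large $k$, each coordinate $j\notin I$ moves monotonically, against the sign of $\partial_jf$. Hence $f(x)-f(\tilde x)\ge c|x-\tilde x|$ for $x\in\Gamma$. If also $\nabla_If(x)=0$, then $|f(\tilde x)-f(p)|\le\frac c2|x-\tilde x|$. The maximality of $f(p)$ then forces $x=\tilde x$, and so $x=p$.

Thus $I(x)\subsetneq I$ for every $x\in\Gamma\setminus\{p\}$. If $I$ is empty, this is already a contradiction. Otherwise consider any passage contained in $\Gamma\setminus\{p\}$. Each of its points ends a subpassage with the same initial point. By the induction hypothesis, that initial point is the only maximizer of $f$ on the passage.

Along a diagonal subsequence, let $q_l$ be the limit of the first iterates within distance $\rho/l$ of $p$, for $l\ge2$. The passages from $q$ to $q_2$ and from $q_2$ to $q_l$ avoid $p$. Therefore

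$$f(q)>f(q_2)\ge f(q_l)\to f(p),$$

a contradiction. This proves (18).

Let $p$ maximize $f$ on the set of limit points of $u_n$. If there were another limit point $q$, a passage from $q$ to $p$ would lie in that set and violate (18). ∎

## 3. Approximation of a Root with Matrix Gains

We can now state the results precisely.

**Theorem 1.** *Assume (5) and (6), and let $\{A_n\}$ be finitely spanned. Then (4) implies consistency. If the root is unique and $\operatorname{Cov}Y(x)\succeq cI$ for all $x$ and some $c>0$, then consistency implies (4).*

**Theorem 2.** *Let $\mathcal G$ be a cone that contains a positive definite matrix and is not finitely spanned. Then there are a real analytic $f$ with $I\preceq\nabla^2f\preceq2I$ and root $0$, and gains $A_n\in\mathcal G$ satisfying (4), with these properties:*

*(a) Without errors, (1) converges to $0$ from every start.*

*(b) With independent standard normal errors and $X_1=0$, $|X_n|\to\infty$ in probability along a subsequence. In particular, $\{X_n\}$ is unbounded with probability one.*

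**Theorem 3.** *Let $d\ge2$ and $0\le\lambda_n\le\Lambda_n$. The procedure is consistent for all problems satisfying (5), (6) and all gains with $\lambda_nI\preceq A_n\preceq\Lambda_nI$ if and only if*

$$\sum\lambda_n=\infty,\qquad S_n:=\sum_{k=1}^n\Lambda_k^2\exp\Bigl(-\sum_{j=k+1}^n\lambda_j\Bigr)\to0 . \tag{19}$$

*Necessity already holds for one strongly convex, piecewise quadratic $f$ with standard normal errors.*

For $\Lambda_n=n^{-p}$ and $\lambda_n=n^{-q}$ with $0<p\le q$, condition (19) says that $q\le1$ and $q<2p$. For finitely spanned gains, Theorem 1 needs only $q\le1$.

The last theorem concerns a single path. The gains may therefore be random and may depend on the observations.

**Theorem 4.** *Let $A_n=\operatorname{diag}(a_{n,1},\dots,a_{n,d})$ satisfy (4), and let the errors be arbitrary. Assume either that (5) holds and the root is unique, or that $M=\nabla f$ with $f$ slice-regular and $\{X_n\}$ bounded. Then $X_n$ converges to a root if and only if*

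$$\sum_{k=1}^na_{k,i}\,\xi_{k,i}\prod_{j=k+1}^n(1-a_{j,i})\to0\qquad(i=1,\dots,d). \tag{20}$$

By (5) and compactness, for each $\delta>0$ there is $C_\delta$ with $\operatorname{dist}(x,\Theta)^2\le\delta+C_\delta f(x)$. To prove consistency it is thus enough to show that $Ef(X_n)\to0$.

**Proof of Theorem 1.** Write $A_n=\sum_iw_{n,i}v_iv_i^T$, so that $w_{n,i}\le|A_n|$. After adding directions of weight zero, we may assume that the $v_i$ span $\mathbb R^d$. All $X_n$ are square integrable.

Fix $\delta>0$ with $(2+L)\delta<1$, and take $\varepsilon$ from Lemma A. Put

$$\zeta=\min\Bigl\{\frac\varepsilon{1+Lr},\frac{\sqrt\delta}r\Bigr\},\qquad C_1=\sigma^2\bigl(1+(\sqrt{3K}+1)^2\bigr).$$

Let $m$ be so large that $|A_n|\le\min\{1,\varepsilon\}$ and $C_1|A_n|\le\zeta^2$ for $n\ge m$. Let $B\ge\max\{1,Ef(X_m)\}$. Starting from $z_{m,i}=0$, define

$$z_{n+1,i}=(1-w_{n,i})z_{n,i}+w_{n,i}\langle v_i,\xi_n\rangle,\qquad u_n=X_n+\sum_iz_{n,i}v_i . \tag{21}$$

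Then (8) holds with

$$e_{n,i}=\langle v_i,M(X_n)-M(u_n)\rangle+z_{n,i}. \tag{22}$$

In particular $\|e_{n,i}\|\le(1+Lr)\max_j\|z_{n,j}\|$.

We show by induction that $\|z_{n,i}\|\le\zeta\sqrt B$ for all $i$. If this holds up to time $n$, Lemma A gives $Ef(u_n)\le2B$. Hence $\|X_n\|\le(\sqrt{3K}+1)\sqrt B$ and $E|\xi_n|^2\le C_1B$. Since $\xi_n$ has conditional mean zero,

$$\|z_{n+1,i}\|^2\le(1-w_{n,i})^2\zeta^2B+w_{n,i}^2C_1B\le\zeta^2B .$$

Consequently $\|X_n-u_n\|^2\le\delta B$, and so $Ef(X_n)\le2Ef(u_n)+L\delta B$. Without using the divergence condition in (4), we have obtained

$$Ef(X_n)\le(4+L)B\qquad(n\ge m). \tag{23}$$

The divergence condition says precisely that the $v_i$ with $\sum_nw_{n,i}=\infty$ span $\mathbb R^d$. Lemma A then gives

$$\ell:=\limsup Ef(X_n)\le(2+L)\delta B .$$

By taking $m$ large we may use any $B>\max\{1,\ell\}$. Hence $\ell\le(2+L)\delta$. Since $\delta$ can be arbitrarily small, $\ell=0$.

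For the converse, let $\theta$ be the root. The inequality $E|X_{n+1}-\theta|^2\ge c|A_n|^2$ shows that consistency requires $A_n\to0$. Suppose that $\sum\langle p,A_np\rangle<\infty$ for a unit vector $p$. Then $\sum_nw_{n,i}<\infty$ whenever $\langle p,v_i\rangle\ne0$, so $\sum|A_np|<\infty$.

Start the process at $X_m=\theta+p$. By (23), $\|M(X_n)\|$ is bounded uniformly in $n\ge m$ and in large $m$. Therefore

$$\langle p,EX_n-\theta\rangle\ge1-C\sum_{k\ge m}|A_kp|\ge\tfrac12$$

for large $m$, and the procedure is not consistent. ∎

**Proof of Theorem 2.** The idea is that a nonlinear $M$ turns centered errors into a small bias. A gain that violates (9) transfers this bias to a direction with almost no restoring force.

By Lemma B, (9) fails for some limit kernel $N$. Both $N$ and $R=N^\perp$ are then nonzero. Write $P=P_N$. After rescaling and passing to a subsequence, we have $Q_k\in\mathcal G$ with

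$$Q_k\to0,\qquad s_k=|PQ_k|>0,\qquad |PQ_kP|=o(s_k),\qquad PQ_k/s_k\to C .$$

Here $C\ne0$ and $CP=0$.

Take $G_j\in\mathcal G$ with $e^{-G_j}\to P$. Then $|G_j|\to\infty$, and we may assume that $G_j/|G_j|\to D\ne0$. Since $G_je^{-G_j}$ is bounded, $DP=0$. Neither $C$ nor $D$ vanishes on $R$, so there is a unit vector $v\in R$ with $Cv\ne0$ and $Dv\ne0$. Put

$$\psi(t)=\log\frac{1+e^t}2,\qquad f(x)=\frac{|x|^2}2+\int_0^{\langle v,x\rangle}\psi(t)\,dt .$$

The function $\psi$ is strictly convex, with $\psi(0)=0$ and $0<\psi'<1$. Thus $I\preceq\nabla^2f\preceq2I$. Also $M(y+x)=y+M(x)$ and $M(x)\in R$ for $y\in N$ and $x\in R$.

Fix $a>0$ and an initial law with finite second moment. Consider all laws reached from it by finitely many steps (1), with gains in $\mathcal G$ of norm at most $a$. Let $\mathcal L$ be their closure in the quadratic Wasserstein metric. A step depends continuously on the law and on the gain. Hence $\mathcal L$ is preserved by all these steps, and also by a step with gain $aD$.

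We show that $\mathcal L$ is preserved by the map $x\mapsto Px$. Take $l$ steps with gain $G_j/l$ and let $l\to\infty$. The accumulated errors have variance $O(1/l)$. By Gronwall's inequality, the result converges in $L^2$ to the image of the starting point under the time-one map $\phi_j$ of

$$\dot x=-G_jM(x).$$

So $\phi_j$ preserves $\mathcal L$. Since $f$ decreases along this flow, $|x(t)|\le\sqrt2|x(0)|$. By dominated convergence it suffices to prove $\phi_j(x)\to Px$ for each $x$.

There are spectral projections $P_j\to P$ of $G_j$ with $G_jP_j\to0$ and $G_j\succeq\tau_j(I-P_j)$, where $\tau_j\to\infty$. Thus $Px(t)\to Px$ uniformly on $[0,1]$. Moreover,

$$\tau_j\int_0^1|(I-P_j)M(x(t))|^2\,dt\le f(x).$$

Since $|(I-P)M(z)|\ge|(I-P)z|$, there are times $t_j\in[0,1]$ with $x(t_j)\to Px$. Then

$$\tfrac12|\phi_j(x)|^2\le f(\phi_j(x))\le f(x(t_j))\to\tfrac12|Px|^2 .$$

Together with $P\phi_j(x)\to Px$, this gives $\phi_j(x)\to Px$.

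Now project the initial point onto $N$, obtaining $y_0$. Repeat the following cycle: a step with gain $aD$, a step with gain $Q_k$, and the projection $P$. For large $k$ the cycle preserves $\mathcal L$. Its first step sends $y\in N$ to $y-aD\xi$. The whole cycle therefore sends $y$ to

$$(I-PQ_kP)y-PQ_k\eta,\qquad\eta=M(-aD\xi)+\xi',$$

where $\xi$ and $\xi'$ are fresh standard normal vectors.

The vectors $\eta$ of different cycles are independent and square integrable, and their law does not depend on $k$. By strict convexity of $\psi$,

$$E\eta=bv,\qquad b=E\psi(-a\langle Dv,\xi\rangle)>0 .$$

Fix $T>0$, perform $\lfloor T/s_k\rfloor$ cycles, and let $k\to\infty$. All powers of $I-PQ_kP$ that occur tend uniformly to $I$. By the law of large numbers, the law of the result tends to that of $y_0-TbCv$, which thus belongs to $\mathcal L$. Here $T$ is arbitrary.

It follows that, from any initial law with finite second moment and for any integer $\nu\ge1$, finitely many gains in $\mathcal G$ of norm at most $1/\nu$ achieve

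$$\Pr(|X|>\nu)>1-1/\nu .$$

Carry this out successively for $\nu=1,2,\dots$. After stage $\nu$, insert $\nu$ steps with gain $G_0/\nu$, where $G_0\in\mathcal G$ is positive definite. The resulting sequence satisfies (4) and (b).

Finally, for $|A|\le1/2$ we have $f(x-AM(x))\le f(x)-\frac12\langle M(x),AM(x)\rangle$. Also $|M|^2\ge2f$. So without errors $f(X_n)$ is eventually nonincreasing, and each late inserted block reduces it by a fixed factor. This proves (a). ∎

**Proof of Theorem 3.** Assume (19), so that $\Lambda_n\to0$. Put $F_n=Ef(X_n)$. By (6) and (11), for large $n$,

$$F_{n+1}\le F_n-\tfrac12\lambda_n\|M(X_n)\|^2+C\Lambda_n^2(1+F_n).$$

Convexity and (5) give $F_n^2\le4K(1+F_n)\|M(X_n)\|^2$. Also $\Lambda_n^2\le S_n-S_{n-1}+\lambda_nS_{n-1}$. Hence $t_n=\log(1+F_n)-CS_{n-1}$ satisfies

$$t_{n+1}\le t_n-\lambda_n\Bigl[\frac1{8K}\Bigl(\frac{F_n}{1+F_n}\Bigr)^2-CS_{n-1}\Bigr].$$

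Fix $\delta>0$. For large $n$, the sequence $t_n$ decreases by at least a fixed multiple of $\lambda_n$ when $t_n\ge\delta$. Otherwise it increases by at most $o(1)$. Since $\sum\lambda_n=\infty$, we get $\limsup t_n\le\delta$. Thus $F_n\to0$.

For necessity take $d=2$. Further coordinates can be given the regression function $x_i$ and the gain $\lambda_n$. Use standard normal errors and

$$M(x,y)=(\chi(x),y),\qquad\chi(x)=2x+|x| .$$

Theorem 1, applied to $\lambda_nI$ and to $\Lambda_nI$, shows that $\sum\lambda_n=\infty$ and $\Lambda_n\to0$ are necessary. Assume both, and suppose that $S_n\not\to0$.

*Construction of the gains.* Cut the large indices into consecutive intervals with $\lambda$-sum in $[\frac12,1]$. If their $\Lambda^2$-sums tended to zero, so would $S_n$. Put $h_n=(\Lambda_n-\lambda_n)/2$ and note that $\Lambda_n^2\le2\lambda_n^2+8h_n^2$. We obtain $\delta>0$ and intervals $I_\nu$ tending to infinity with

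$$\sum_{I_\nu}\lambda_n\le1,\qquad H_\nu:=\sum_{I_\nu}h_n^2\ge\delta .$$

In particular $\sum h_n=\infty$. Cut the large indices again, now into consecutive *blocks* with $h$-sum in $[1,2]$. Let $J\ge5$ be an integer to be chosen later, and number the blocks modulo $J+2$. Along a subsequence of $\nu$, one residue class carries at least $H_\nu/(J+2)$ of the sum $H_\nu$.

Call the blocks of this class and their immediate successors *hot*, and all others *cold*. A *cycle* consists of $J$ cold blocks followed by two hot ones. Put $b_n=h_n$ on hot blocks and $b_n=5h_n/J$ elsewhere.

Write $X_n=(x_n,y_n)$ and start at $X_1=0$. Let $m_n=E\chi(x_n)$, and let $\mu_n$ be $m_n$ truncated to $[-1,1]$. Define recursively

$$A_n=\lambda_nI+b_n\begin{pmatrix}1&-\mu_n\\-\mu_n&\mu_n^2\end{pmatrix}.$$

These gains are nonrandom and obey the required bounds.

*An upper bound for the bias.* Suppose that $E|X_n|^2\to0$. For large $n$ we then have $\mu_n=m_n$, $E|y_n|\le1$, and $\alpha_n:=\lambda_n+b_n\le1/3$. The second coordinate satisfies

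$$Ey_{n+1}-Ey_n+\lambda_nEy_n=b_nm_n^2(1-Ey_n).$$

Summing gives $\sum_{I_\nu}b_nm_n^2\to0$. Since $m_n\to0$, it follows that

$$\sum_{I_\nu}\alpha_nm_n^2\to0 . \tag{24}$$

*A lower bound for the bias.* The first coordinate satisfies

$$x_{n+1}=x_n-\alpha_n\chi(x_n)+b_nm_ny_n+\omega_n, \tag{25}$$

where the $\omega_n$ are independent centered normal variables with variances in $[\alpha_n^2,2\alpha_n^2]$.

Consider a cycle contained in $I_\nu$. Its $\alpha$-sum is at most $15$, and that of its cold part is at least $5$. Put

$$\Delta=\sum_{\rm cycle}\alpha_n|m_n|,\qquad V_c=\sum_{\rm cold\ part}\alpha_n^2,\qquad V_h=\sum_{\rm first\ hot\ block}h_n^2 .$$

Every stretch of the cycle with $\alpha$-sum at least $1$ contains an index with $|m_n|\le\Delta$. Choose such indices $i<j$ in the cold part, with $\sum_{n=i}^{j-1}\alpha_n\ge1$. Choose another one, $k$, in the second hot block.

By (25), $Ex_n$ varies by at most $2\Delta$ over the cycle. Since $q_n:=E|x_n|=m_n-2Ex_n$, we have throughout the cycle

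$$q_n\le q_j+|m_n|+5\Delta . \tag{26}$$

The map $x\mapsto x-\alpha_n\chi(x)$ fixes $0$ and has Lipschitz constant $1-\alpha_n$. Compare (25) with the recursion that starts from $0$ at time $i$, has the same $\omega_n$, and omits $b_nm_ny_n$. At time $j$ the latter has second moment at most $2V_c$. Hence

$$q_j\le e^{-1}q_i+\Delta+\sqrt{2V_c}.$$

By (26), $q_j\le C(\Delta+\sqrt{V_c})$. Here and below the constants are absolute.

Next sum (25) from $j$ to $k-1$ and use (26):

$$\sqrt{2V_h/\pi}\le E\Bigl|\sum_{n=j}^{k-1}\omega_n\Bigr|\le q_j+q_k+3\sum_{n=j}^{k-1}\alpha_nq_n+\Delta\le C(q_j+\Delta).$$

Since $\Delta^2\le15\sum_{\rm cycle}\alpha_nm_n^2$, we conclude that

$$V_h\le C_0\Bigl(V_c+\sum_{\rm cycle}\alpha_nm_n^2\Bigr).$$

Add this over the cycles in $I_\nu$. The incomplete cycles at its two ends carry an $h^2$-sum of $o(1)$. The quantities $V_c$ add up to at most $50H_\nu/J^2+o(1)$. By (24),

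$$\frac{H_\nu}{J+2}\le\frac{50C_0H_\nu}{J^2}+o(1).$$

For a sufficiently large absolute $J$, this contradicts $H_\nu\ge\delta$. ∎

**Proof of Theorem 4.** Use (21) with $m=1$ and with the coordinate vectors as the $v_i$. Then (20) says that $z_n\to0$. Suppose that it holds. Under either hypothesis, the errors (22) tend to zero.

Under the first hypothesis, apply Lemma A on a one-point probability space. Taking $\delta=1$ shows that $f(u_n)$ is bounded. Taking $\delta$ small and starting late then shows that $f(u_n)\to0$.

Under the second hypothesis, $u_n$ converges by Lemma C. The limit is a root because every $\sum_na_{n,i}$ diverges. In both cases $X_n=u_n-z_n$ converges to a root.

Conversely, let $X_n$ converge to a root $\theta$. We have

$$u_{n+1,i}=(1-a_{n,i})u_{n,i}+a_{n,i}\bigl(X_{n,i}-M_i(X_n)\bigr).$$

By (4), $u_n\to\theta$, and so $z_n\to0$. ∎

## 4. Concluding Remarks

Condition (4) cannot give convergence with probability one, even for $d=1$. Take $M(x)=x$, standard normal errors, and $a_n=(\log(n+1))^{-1/2}$. Then $\limsup a_n|\xi_n|=\sqrt2$ almost surely, so $X_n\not\to0$. This contradicts the almost sure assertion in [2]. In the setting of Theorem 4, the missing requirement is exactly (20).

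If $f$ is strongly convex, the proof of Theorem 1 gives the same order of error as in the scalar case. Move the root to $0$, so that $|x|^2\le Kf(x)$. Lemma A then holds for all $B>0$. The induction following (22) works whenever the gains have norm at most a small $a$ and $B\ge Ca$. Consequently, for finitely spanned gains satisfying the divergence condition in (4),

$$\limsup E|X_n-\theta|^2\le C'\limsup|A_n|,$$

provided the right side is small enough. The constant depends on the problem and on the vectors $v_i$, but not on the order or frequency in which they are used.

For $d\ge2$, Theorem 2 applies to the cone of all positive definite matrices and to the cone of matrices $aI+uu^T$ with $a>0$. It also applies to Kronecker products of positive definite matrices. Indeed, the closure of each of these cones contains matrices with infinitely many different kernels, which (7) does not allow.

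Even comparability with a diagonal matrix is not enough. The matrices

$$\begin{pmatrix}1&t\\t&4t^2\end{pmatrix},\qquad0<t\le1,$$

lie between $\frac12$ and $\frac32$ times their own diagonals. Yet their cone violates (9) on the second coordinate axis, and the proof of Theorem 2 applies to it.

Nonlinearity is essential in Theorem 2. For $M(x)=x$ and standard normal errors, the covariance obeys

$$\Sigma_{n+1}=(I-A_n)\Sigma_n(I-A_n)+A_n^2 .$$

This recursion preserves $\Sigma_n\preceq aI$ whenever $|A_n|\le a\le1$. For this $M$, convergence of the error-free recursion from every start, together with $A_n\to0$, therefore implies consistency.

Two questions remain open. We have used the gradient structure and the Lipschitz continuity of $M$ throughout, whereas Wolff's scalar argument allows discontinuous and nonmonotone regression functions. We do not know how far Theorem 1 extends in that direction. Also, the example in Theorem 3 has a discontinuous Hessian. Theorem 2 shows that even analyticity does not restore (4), but further smoothness may permit a condition weaker than (19).

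## References

[1] Robbins, H., and Monro, S. A stochastic approximation method. *The Annals of Mathematical Statistics*, 1951, 22, 400–407.

[2] Wolff, H. *On stochastic approximation.* Research Bulletin RB-70-55. Educational Testing Service, 1970.

[3] Tsitsiklis, J. N. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 1994, 16, 185–202.

[4] Borkar, V. S. Asynchronous stochastic approximations. *SIAM Journal on Control and Optimization*, 1998, 36, 840–851.

[5] Borkar, V. S. Stochastic approximation with two time scales. *Systems & Control Letters*, 1997, 29, 291–294.

[6] Leluc, R., and Portier, F. Asymptotic analysis of conditioned stochastic gradient descent. *Transactions on Machine Learning Research*, 2023.

[7] Lauand, C. K., and Meyn, S. Revisiting step-size assumptions in stochastic approximation. arXiv:2405.17834, 2024.

[8] Nguyen, H. H., Nguyen, Q. D. T., Nguyen, D. A., and Maguluri, S. T. Almost sure convergence of stochastic approximation: An interplay of noise and step size. arXiv:2602.10580, 2026.

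[9] Wang, I.-J., Chong, E. K. P., and Kulkarni, S. R. Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms. *Advances in Applied Probability*, 1996, 28, 784–801.

[10] Chen, H.-F., and Guo, L. *Identification and Stochastic Adaptive Control.* Birkhäuser, 1991.

[11] Block, H. D., and Levin, S. A. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proceedings of the American Mathematical Society*, 1970, 26, 229–235.

[12] Meshulam, R. On products of projections. *Discrete Mathematics*, 1996, 154, 307–310.

[13] Ortega, J. M., and Rheinboldt, W. C. *Iterative Solution of Nonlinear Equations in Several Variables.* Academic Press, 1970.

[14] Motzkin, T. S., and Wasow, W. On the approximation of linear elliptic differential equations by difference equations with positive coefficients. *Journal of Mathematics and Physics*, 1953, 31, 253–259.

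[15] Łojasiewicz, S. *Ensembles semi-analytiques.* Institut des Hautes Études Scientifiques, 1965.

[16] Nesterov, Y. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.
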